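\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\peel}{\mathsf{peel}}

\title{Codes with Order-Optimal Redundancy and Linear-Size Circuits\\ for Any Number of Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Protecting $N$ bits against $K$ adversarial errors requires $\Omega(K\log(N/K))$ check bits. We show that, for every $1\le K\le N/2$, this order of redundancy is attained by a linear code whose encoder and decoder are Boolean circuits of size $O(N)$ and polylogarithmic depth. All constants are absolute, so the cost per bit stays bounded as the rate tends to $1$. The analogous statement holds for symbols of any bit length. The code is sampled at random and is correct with high probability, in which case its deterministic decoder corrects every pattern of $K$ errors. Without randomness, and with no bound on depth, we obtain size $O(N)$ with $(2+o(1))K\log N$ check bits.

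The main ingredient is a parity-check matrix with at most six ones per column and at most $N/Q$ rows, whose syndrome decoder corrects $N/Q^{O(1)}$ errors with $O(N)$ gates, uniformly in $Q\geq 2$.
\end{abstract}

\section{Introduction}

A code that protects $N$ bits against a prescribed number $K$ of errors has two costs: its redundancy, and the work needed to encode and decode. By the Hamming and Gilbert--Varshamov bounds, the least possible redundancy is $\Theta(K\log(N/K))$ for $K\le N/2$. The decoder has $N$ bits to output, so its work is $\Omega(N)$. We ask whether one code can meet both bounds, with constants that do not depend on $K$.

Cheraghchi and Ribeiro~\cite{CR19} study this setting and separate two tasks. In \emph{syndrome decoding} the input is $He$, where $H$ is a parity-check matrix and $e$ is the error. In \emph{full decoding} the input is the corrupted word. Their bitmasked expander codes have a very fast syndrome decoder, but full decoding takes superlinear time. As they point out, ordinary expander codes have the same drawback. These codes are decodable in linear time when $K=\Theta(N)$, but their degree, and hence their cost per bit, grows once $K$ is small and the redundancy is kept low.

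A second obstacle is the model of computation. Linear-time decoders for expander codes use random access to visit only the places where errors remain. A circuit has to fix its wires before it sees the errors. The usual circuit therefore runs $\Theta(\log N)$ rounds over the whole word, and has size $\Theta(N\log N)$ even when $K=\Theta(N)$.

In this work we remove both obstacles. We obtain order-optimal redundancy together with circuits of linear size, for every number of errors and every symbol length.

\subsection{Related Work}

BCH codes have redundancy about $K\log N$, and fast polynomial arithmetic gives decoding circuits of size $N(\log N)^{O(1)}$~\cite{Jus76,GG}. The codes of~\cite{CR19} have redundancy $O(K\log^2N)$. On a random-access machine, their syndrome decoder takes time $O(K\log K\log N)$ and their full decoder takes time $O(N\log N\log K)$.

For $K=\Theta(N)$, decoding circuits of size $O(N\log N)$ go back to Zyablov and Pinsker~\cite{ZP75} and to Sipser and Spielman~\cite{SS96}. The closest predecessor of our result is due to Spielman~\cite{Spi96}. His asymptotically good codes have encoding circuits of linear size, and can be decoded either in linear time on a random-access machine or by circuits of size $O(N\log N)$. Drucker~\cite{Dru} asked whether some good code has decoding circuits of linear size. Guruswami and Indyk~\cite{GI05} give linear-time codes of near-optimal rate, with a cost per symbol that depends on the rate and on the gap to optimality. Druk and Ishai~\cite{DI14} meet the Gilbert--Varshamov bound with linear-size encoders, without an efficient decoder.

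Wills, Lin, Zhang, and Hsieh~\cite{WLZH26} recently gave a quantum analogue of Spielman's codes, again at a fixed rate. Their parallel decoders use $O(N\log N)$ gates. They also state a linear gate count for sequential decoders, which are modeled on Spielman's sequential flipping algorithm.

Our circuits repeatedly pack sparse data into a smaller array. Circuits for this task were studied in~\cite{ALS20,KK21,LS21}, building on Pippenger's self-routing superconcentrators~\cite{Pip96}. The general bounds in those papers lose a factor depending on $\log^*N$, and we do not use them. We do borrow their idea of moving large records, so that computing routes is cheap compared with moving data.

\subsection{Contributions and Techniques}

A \emph{symbol} is a string of $\sigma$ bits, so binary codes are the case $\sigma=1$. Our codes are $\F_2$-linear and systematic: a codeword consists of $N$ message symbols followed by check symbols. The decoder must recover the message when any $K$ symbols of either kind are corrupted.

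\begin{thm}\label{thm:main}
For all integers $\sigma\ge1$ and $1\le K\le N/2$, there is a code correcting $K$ errors with
\[
O\left(K+\frac{K\log(N/K)}{\sigma}\right)
\]
check symbols, whose encoder and decoder are Boolean circuits of size $O(N\sigma)$ and depth $(\log N)^{O(1)}$. The constants are absolute. A randomized algorithm running in time $(N\sigma)^{O(1)}$ outputs such circuits with probability at least $1-1/N$.
\end{thm}

The Singleton and Hamming bounds require at least $\max\{2K,K\log(N/K)/\sigma\}$ check symbols, and a decoder needs a gate for each of its $N\sigma$ outputs. Hence the redundancy and the decoder size are both optimal up to constant factors. To our knowledge, this combination was not known even for running time on a random-access machine. We also have deterministic constructions.

\begin{thm}\label{thm:explicit}
Let $\sigma\ge1$ and $1\le K\le N/2$. In deterministic time $(N\sigma)^{O(1)}$ one can construct a code correcting $K$ errors, with encoding and decoding circuits of size $O(N\sigma)$, and with any one of the following numbers of check symbols:
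\begin{enumerate}
\item[(a)] $O_\eps(K(N/K)^\eps)$, for any fixed $\eps>0$;
\item[(b)] $O(K+K\log N/\sigma)$, if $K\le N/(\log N)^{C'}$ for a certain absolute constant $C'$;
\item[(c)] $(2+o(1))K\log N$, if $\sigma=1$. The $o(1)$ term tends to $0$ as $N\to\infty$, uniformly in $K$.
\end{enumerate}
\end{thm}

Part (a) with $K=\Theta(N)$ answers the question in~\cite{Dru}. Parts (b) and (c) are order-optimal for $K\le N^{1-\Omega(1)}$. Table~\ref{table} compares the binary case with earlier codes.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Redundancy & Full decoding & Explicit?\\ \hline
BCH codes & $K\log N$ & $N(\log N)^{O(1)}$ & Y\\ \hline
Random expander codes~\cite{SS96} & $K\log(N/K)$ & $N\log(N/K)\log K$ & N\\ \hline
\cite{Spi96}, for $K=\Theta(N)$ & $N$ & $N\log N$ & Y\\ \hline
\cite{CR19} & $K\log^2N$ & $N\log N\log K$ & N\\ \hline
Theorem~\ref{thm:main} & $K\log(N/K)$ & $N$ & N\\ \hline
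Theorem~\ref{thm:explicit} & $K\log N$ & $N$ & Y\\ \hline
\end{tabular}
\caption{Binary codes correcting $K\ge2$ errors, with constant factors suppressed. Decoding cost is circuit size, except for~\cite{CR19}, where it is time with random access.}
\label{table}
\end{table}

The construction has two stages. The first shortens the word by a factor $Q=(\log(N/K))^{O(1)}$, using a matrix of constant column weight. The number of errors grows only by a constant factor. The second stage applies a slower code of optimal redundancy to the shortened word, where we can afford its overhead. The difficulty is to invert the first stage with $O(N)$ gates, whatever the value of $Q$.

For the first stage we use Tanner codes~\cite{Tan81} on Cayley graphs of $\mathrm{SL}_3(\Z/2^m)$. As in Viderman's decoder~\cite{Vid13}, we enclose the errors in a small set of erasures, which we then fill in by peeling~\cite{LMSS01}. We use two features of these groups.
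\begin{itemize}
\item They form a tower of quotients. We compute a potential function by taking one averaging step on each quotient, so that the costs form a geometric series. This function finds the erasures, and also tells us how to pack the unfinished part of the word into a small table.
\item Left and right multiplication commute, a fact that also underlies the complexes of~\cite{DELLM22}. The code is defined by left multiplication. Right multiplication supplies detours along which the packed data can communicate without congestion.
\end{itemize}
Peeling then runs on tables whose sizes decrease geometrically.

\begin{remark}
The constants are very large, and the results are asymptotic only. Our syndrome decoders write out the entire error vector, so they do not replace the sublinear-time decoder of~\cite{CR19}. We claim no depth bound in Theorem~\ref{thm:explicit}. We also do not obtain explicit binary codes of order-optimal redundancy when $K$ is both $N^{1-o(1)}$ and $o(N)$.
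\end{remark}

\subsection{Organization}

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:routing} develops the potential function and the routing circuit. Section~\ref{sec:core} uses them to decode sparse parity checks in linear size. Theorems~\ref{thm:main} and~\ref{thm:explicit} are proved in Section~\ref{sec:code}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Circuits}

Logarithms are in base $2$. The weight $|e|$ of a vector is its number of nonzero symbols, and $e$ is $K$-sparse if $|e|\le K$. An object is \emph{explicit} if it can be constructed in deterministic polynomial time. Circuits have gates of fan-in at most two, and their size is the number of gates.

A \emph{list} of at most $p$ records is held in $p$ slots, each with a bit saying whether it is occupied. Batcher's network~\cite{Bat68} sorts such a list of $w$-bit records by a key contained in the record. It uses $O(pw\log^2(2p))$ gates, and its depth is polynomial in $\log p$ and the key length. Within the same bounds we can \emph{match} two lists, each with distinct keys. This means giving each record of the first list a copy of the record with the same key in the second, or zeros if there is none. To do so, sort the union, copy between adjacent records, and sort back.

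\subsection{Expanders}

Let $\Gamma_m=\mathrm{SL}_3(\Z/2^m)$ for $m\ge1$, and let $\Gamma_0$ be the trivial group. Then $|\Gamma_m|=168\cdot256^{m-1}$ for $m\geq1$. The reduction map $\Gamma_m\to\Gamma_{m-1}$ is a surjective homomorphism with fibers of size at most $256$. For functions on $\Gamma_m$, the mean $\E f$ and the norm $\|f\|=(\E f^2)^{1/2}$ refer to the uniform distribution. The density of a set $\cX$ is $\mu(\cX)=\E 1_{\cX}$.

\begin{thm}[Kazhdan, Margulis; see~\cite{Lub94}]\label{thm:T}
There is a finite multiset $S\subset\mathrm{SL}_3(\Z)$, closed under inversion and containing the identity, whose size $d$ is a power of $256$ and which has the following property. For every $m$, both operators $Pf(v)=\E_{s\in S}f(sv)$ and $Pf(v)=\E_{s\in S}f(vs)$ on $\Gamma_m$ satisfy $\|Pf-\E f\|\le2^{-7}\|f\|$.
\end{thm}

To obtain this form, take the twelve elementary matrices $I\pm E_{ij}$ and $244$ copies of $I$. Property (T) bounds the nontrivial eigenvalues of this lazy walk away from $1$, uniformly in $m$. Now let $S$ consist of all products of a large fixed length.

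We write $S^k$ for the $d^k$ words of length $k$ over $S$, and let a word act through its product. Shorter words can be padded with identities.

\begin{lem}\label{lem:mix}
If $\tau>0$ and $\mu(\cX)\le\tau/2$, then $\{v:P^k1_{\cX}(v)>\tau\}$ has density at most $(2^{1-7k}/\tau)^2\mu(\cX)$.
\end{lem}
\begin{proof}
On this set $P^k1_{\cX}-\mu(\cX)>\tau/2$, while $\|P^k1_{\cX}-\mu(\cX)\|^2\le2^{-14k}\mu(\cX)$.
\end{proof}

The only random object in this paper is a layered bipartite expander, of the kind used in~\cite{CR19}. We include the standard argument because we need degree $O(\log(n/k))$.

\begin{lem}\label{lem:random}
Let $0<\eps<1$, $1\le k\le n\le2^Lk$, $M=\lceil8\mathrm{e}k/\eps\rceil$, and $D\ge(2L+3)/\eps$. Choose functions $h_1,\dots,h_D\colon[n]\to[M]$ uniformly at random. With probability at least $1-n^{-2}$, every $\cX\subseteq[n]$ with $|\cX|\le2k$ satisfies $\sum_s|h_s(\cX)|\ge(1-\eps)D|\cX|$.
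\end{lem}
\begin{proof}
Fix a set of size $j\le2k$ and put $x=8k/j\ge4$. Reveal its $jD$ hash values one at a time. Each repeats an earlier value of its layer with probability at most $j/M$. Thus there are more than $\eps Dj$ repeats with probability at most $(\mathrm{e}j/(\eps M))^{\eps Dj}\le x^{-(2L+3)j}$. There are at most $(\mathrm{e}n/j)^j\le(2^Lx)^j$ sets of size $j$. Their total contribution is at most $(2^{-L}/x)^{2j}\le(j/8n)^{2j}$, and these terms sum to at most $n^{-2}$ over $1\le j\le n$.
\end{proof}

\subsection{Coding Theory}

It is convenient to bundle a parity-check matrix with its two circuits.

\begin{defn}
An \emph{$(N,K,\sigma)$-sketch} of length $m$ is an $\F_2$-linear map $H\colon(\F_2^\sigma)^N\to\F_2^m$, together with a circuit computing $H$ and a circuit that outputs $e$ on input $He$ whenever $|e|\le K$. The \emph{size} and \emph{depth} of the sketch are the totals for the two circuits.
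\end{defn}

\begin{thm}[Reed--Solomon syndromes]\label{thm:RS}
There is an integer constant $c_{\rm RS}$ such that, for $L\ge2$, $n<2^L$, and $k\ge1$, there is an explicit $(n,k,L)$-sketch of length at most $2kL$ and size at most $nL^{c_{\rm RS}}$.
\end{thm}

This is quasi-linear decoding of Reed--Solomon codes over $\F_{2^L}$, by fast multiplication, multipoint evaluation, and the fast Euclidean algorithm~\cite{Jus76,GG}. These algorithms run on multitape Turing machines, and become circuits at the price of a logarithmic factor~\cite{PF79}. We use Theorem~\ref{thm:RS} only for parts (b) and (c) of Theorem~\ref{thm:explicit}.

\section{Potential Functions and Sparse Routing}\label{sec:routing}

Our first tool solves two problems for a sparse set $\cA$. It encloses $\cA$ in a small set into which no outside vertex has many edges. It also selects almost all edges leaving each vertex of $\cA$, in such a way that no vertex receives many selected edges. The usual iterative solutions take a logarithmic number of passes over the graph. We make each pass on a smaller quotient than the one before.

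\begin{lem}\label{lem:potential}
Let $G=\Gamma_m$, $k\ge1$, and $\cA\subseteq G$ with $\mu(\cA)\le2^{-k-2}$. Explicit circuits of depth $(m+k)^{O(1)}$ compute the following from $1_{\cA}$.
\begin{enumerate}
\item[(a)] With $O(k^2|G|)$ gates, a set $\cU\supseteq\cA$ with $|\cU|\le2|\cA|$, such that each $v\notin\cU$ has $cv\in\cU$ for at most a $2^{1-k}$ fraction of the words $c\in S^k$.
\item[(b)] With $O(k^2d^k|G|)$ gates, a set of \emph{good} words $c\in S^k$ for each $v\in\cA$. All but a $2^{1-k}$ fraction of the words are good for $v$. For each $u\in G$, at most a $2^{1-k}$ fraction of the words $c$ are good for $c^{-1}u$. (No word is good for a vertex outside $\cA$.)
\end{enumerate}
The same holds for right multiplication, with $vc$ and $uc^{-1}$ in place of $cv$ and $c^{-1}u$.
\end{lem}
\begin{proof}
Define nonnegative integer functions $f_i$ on $\Gamma_{m-i}$ by $f_0=1_{\cA}$ and
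\[
f_{i+1}(x)=\max_{v\mapsto x}\left\lfloor2^{k+1}P^kf_i(v)\right\rfloor,
\]
where $v$ ranges over the fiber above $x$. Note that $f_i\le2^{(k+1)i}$.

We claim that $\|f_i\|^2\le\mu(\cA)$ for all $i$. Suppose this holds for $i$. By integrality $\E f_i\le\|f_i\|^2$, so $y=2^{k+1}P^kf_i$ has mean at most $1/2$. It follows that $\lfloor y\rfloor\le2|y-\E y|$ pointwise. Taking maxima over fibers of size at most $256$ multiplies the norm by at most $16$. Hence
\[
\|f_{i+1}\|\le16\cdot2\cdot2^{k+1}\cdot2^{-7k}\|f_i\|\le\|f_i\|,
\]
which proves the claim. In particular $f_m=0$, because $f_m$ is a single nonnegative integer smaller than $1$.

Lift every $f_i$ to $G$. Lifting commutes with $P$. Put $\phi=\sum_{i<m}2^{-i}f_i$. Then $\phi\ge1$ on $\cA$, and $\E\phi\le2\mu(\cA)$. Since $2^{k+1}P^kf_i\le f_{i+1}+1$, we also have
\begin{equation}\label{eq:super}
P^k\phi\le2^{-k}(\phi+1).
\end{equation}

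For (a), take $\cU=\{v:\phi(v)\ge1\}$. Both bounds follow from Markov's inequality, the second one because $P^k\phi<2^{1-k}$ outside $\cU$.

For (b), call $c$ good for $v\in\cA$ if $\phi(cv)<\phi(v)$. For such $v$, inequality~\eqref{eq:super} gives $P^k\phi(v)\le2^{1-k}\phi(v)$, and the first bound follows. If $c$ is good for $c^{-1}u$, then $\phi(c^{-1}u)\ge\max\{1,\phi(u)\}\ge(\phi(u)+1)/2$. Since $S$ is closed under inversion, \eqref{eq:super} at $u$ gives the second bound.

We turn to the circuits. The integer $d^kP^kf_i(v)$ has $O(k(i+1))$ bits and is obtained by $k$ rounds of $d$-term additions. Scaling and rounding are shifts. Thus all the $f_i$ cost $\sum_iO(k^2(i+1))|\Gamma_{m-i}|=O(k^2|G|)$ gates.

We never write down $\phi$, whose values are too long. Each bit that we need says whether a sum $\sum_i2^{-i}z_i$ is negative. In (b) we have $z_i=f_i(cv)-f_i(v)$. In (a) we have $z_0=f_0(v)-1$ and $z_i=f_i(v)$ for $i>0$. Set
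\[
y_m=0,\qquad y_i=z_i+\lfloor y_{i+1}/2\rfloor.
\]
Then $y_0$ is the floor of the sum. Let $\bar y_i$ be $y_i$ clipped to $[-R_i,R_i]$, where $R_i=2^{(k+2)i}$. Since $R_{i+1}/2\ge R_i+|z_i|$, we obtain $\bar y_i$ by clipping $z_i+\lfloor\bar y_{i+1}/2\rfloor$. The number $\bar y_i$ has $O(k(i+1))$ bits. It depends only on the image of $v$ in $\Gamma_{m-i}$ and, in (b), on $c$. Computing it once for each such image gives the stated sizes. The sum is negative exactly when $\bar y_0<0$.
\end{proof}

Our second tool delivers records over a distance of $\ell$ steps in a graph of degree $\Delta$. Direct wires would multiply the cost per bit by $\Delta^\ell$. Step-by-step delivery has the same problem, because many paths may cross one vertex. We avoid such vertices by translating each path on the right. This resembles the use of intermediate destinations by Valiant and Brebner~\cite{VB81}, with Lemma~\ref{lem:potential} in place of their random choices.

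\begin{lem}\label{lem:route}
For each fixed $\ell\ge1$ there is an integer $C_\ell$ with the following property. Let $G=\Gamma_m$, $r\ge1$, $T=S^r$, and $\Delta=d^r$. Suppose that each $u\in G$ holds a list of at most $p$ records of $w$ bits. Each record is labeled by a word $c\in T^\ell$ and has destination $cu$. Assume that no vertex is the destination of more than $p$ records, and that the vertices with nonempty lists have density at most $\Delta^{-C_\ell}$. Then an explicit circuit of size
\[
O\left(|G|\,p\,(\Delta w+\Delta^{C_\ell})\log^3(p\Delta)\right)
\]
and depth $(m+\log(p\Delta))^{O(1)}$ outputs at each vertex the list of records destined for it. The records and their labels are inputs to this circuit.
\end{lem}
\begin{proof}
Let $\cZ$ be the set of all $cu$, where $c\in T^\ell$ and $u$ has a nonempty list. Put $\ell'=\ell\log d+1$, $k=\ell'r$, and $D=\Delta^{\ell'}$. Then
\[
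2^{1-k}\le\Delta^{-\ell}\le\frac1{2(\ell+1)}.
\]
We have $\mu(\cZ)\le\Delta^{\ell-C_\ell}\le2^{-k-2}$ when $C_\ell$ is large. Apply Lemma~\ref{lem:potential}(b) to $\cZ$ with right multiplication. This defines good words in $S^k=T^{\ell'}$.

Consider a record at $u_0$ with label $c_\ell\cdots c_1$, and put $u_j=c_j\cdots c_1u_0\in\cZ$. At least $D/2$ words $b\in T^{\ell'}$ are good for all of $u_0,\dots,u_\ell$. Cut the record into $D/2$ fragments of $\lceil2w/D\rceil$ bits, and give the $i$-th fragment the $i$-th such word. The fragment with word $b$ travels along
\[
u_0\ \longrightarrow\ u_0b\ \longrightarrow\ u_\ell b\ \longrightarrow\ u_\ell,
\]
taking $\ell'$ right steps, then $\ell$ left steps, and then $\ell'$ right steps that undo $b$. Each step multiplies by an element of $T$, and all fragments move simultaneously.

No vertex $z$ ever holds more than $pD$ fragments. Indeed, at a given time in the first part, $z$ and $b$ determine $u_0$, which is the source of at most $p$ records. In the third part they determine $u_\ell$, which is the destination of at most $p$ records. After $j$ steps of the second part, a fragment at $z$ has $u_j=zb^{-1}$, and $b$ is good for this vertex. At most $\Delta^{-\ell}D$ words $b$ qualify. For each of them, at most $p\Delta^j$ records have the required $u_j$.

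We therefore give each vertex $pD$ slots. A fragment carries a header of $O(\log(p\Delta))$ bits containing its label, the slot of its record at the source, its number $i$, and $b$. To perform a step, a vertex reads the lists of its $\Delta$ neighbors. It discards the fragments that do not use the connecting edge, and sorts the others to the front. This costs
\[
O\left(\Delta pD\,(w/D+\log(p\Delta))\log^2(p\Delta)\right)
\]
gates per vertex, and the number of steps is constant. At a destination, the label and the source slot identify a record. One more sort thus puts the $D/2$ fragments of every record in consecutive positions. Computing $\cZ$, the good words, and the headers takes $|G|p\Delta^{O(1)}$ gates, with an exponent that depends only on $\ell$. We choose $C_\ell$ larger than this exponent and than $\ell'+1$.
\end{proof}

\section{Sparse Parity Checks with Linear-Size Decoding}\label{sec:core}

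This section proves the following theorem. What matters for our purposes is that neither the column weight nor the size depends on $Q$.

\begin{thm}\label{thm:core}
There is an absolute integer constant $C$ such that, for all integers $N,Q\ge2$, there is an $(N,\lfloor N/Q^C\rfloor,1)$-sketch of length at most $N/Q$ whose matrix has at most six ones per column. Its size is $O(N)$, with an absolute constant, and its depth is $(Q\log N)^{O(1)}$. It can be constructed deterministically in time $N^{O(1)}+2^{Q^{O(1)}}$.
\end{thm}

If $N<Q^C$, the empty matrix works. We assume that $N\ge Q^C$, and we choose $C$ last.

\subsection{The Matrix}

For an integer $t\ge2$, put $B=d^t$ and $\theta=2^{2-t}$.

\begin{lem}\label{lem:inner}
There is a binary matrix $H_0$ with $B$ columns, three ones per column, and at most $27\theta^{1/3}B$ rows, whose kernel contains no nonzero vector of weight at most $\theta B$.
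\end{lem}
\begin{proof}
Take three layers of $h=\lceil8\theta^{1/3}B\rceil$ rows, and give each column a random row in every layer. If $j$ columns sum to zero, then $j$ is even and they occupy at most $j/2$ rows in each layer. The expected number of such sets of size $j\le\theta B$ is at most
\[
\binom Bj\left[\binom h{j/2}\left(\frac j{2h}\right)^j\right]^3
\le\left[\frac{\mathrm{e}B}j\left(\frac{\mathrm{e}j}{2h}\right)^{3/2}\right]^j\le5^{-j}.
\]
These bounds sum to less than $1$.
\end{proof}

Let $t_0\ge2$ be an absolute constant fixed in Section~\ref{sec:tables}. Take the least $t\ge t_0$ such that $54\cdot256\,\theta^{1/3}\le1/Q$. Then $t=O(\log Q)$ and $B=Q^{O(1)}$, so exhaustive search finds $H_0$ within the stated time. Let $\Gamma=\Gamma_m$ be the smallest of our groups whose order $n$ satisfies $nB\ge N$. For large $C$ we have $N>B$, and hence $nB\le256N$.

Coordinates are indexed by pairs $(g,c)\in\Gamma\times S^t$, which we regard as edges from $g$ to $cg$. Every vertex has $B$ outgoing and $B$ incoming edges, each family indexed by $c$. The matrix $H$ applies $H_0$ to the outgoing edges of every vertex, and separately to its incoming edges. It has six ones per column and at most $54\theta^{1/3}nB\le N/Q$ rows. We fix all but $N$ coordinates to zero.

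\subsection{A Local Decoding Procedure}\label{sec:local}

Fix $e$ with $|e|\le N/Q^C$. Let $\cV$ be the set of endpoints of edges in its support, so that $\mu(\cV)\le2B/Q^C$. Let $\cA\subseteq\cV$ be the set of vertices with a nonzero syndrome. For large $C$ we may apply Lemma~\ref{lem:potential}(a) to $\cA$ with $k=t$. With $O(t^2n)=O(N)$ gates, this gives a set $\cU$ such that
\begin{equation}\label{eq:U}
\mu(\cU)\le4B/Q^C.
\end{equation}

\begin{lem}\label{lem:envelope}
We have $\cV\subseteq\cU$.
\end{lem}
\begin{proof}
Let $\cW=\cV\setminus\cU$. A vertex $g\in\cW$ meets an error but has zero syndrome. By Lemma~\ref{lem:inner} and the symmetry of $S$, more than a $\theta$ fraction of the words $c\in S^t$ satisfy $cg\in\cV$. At most a $\theta/2$ fraction satisfy $cg\in\cU$. So $P^t1_{\cW}>\theta/2$ on $\cW$. Since $\mu(\cW)\le\theta/4$ for large $C$, Lemma~\ref{lem:mix} gives $\mu(\cW)\le2^{-12t}\mu(\cW)$. Hence $\cW$ is empty.
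\end{proof}

We now treat the edges inside $\cU$ as erasures. The \emph{state} of a vertex consists of its syndrome and one entry from $\{0,1,*\}$ for each of its $2B$ edges. A state has $O(B)$ bits, and we encode it so that the all-zero string has no stars. Initially an entry is $*$ if both ends of the edge lie in $\cU$, and is $0$ otherwise. A \emph{round} has two steps.
\begin{enumerate}
\item A vertex with at most $\theta B$ stars on its outgoing edges solves for them using $H_0$. It does the same for its incoming edges.
\item For each remaining star, the vertex copies the entry held at the other end of the edge.
\end{enumerate}
By Lemmas~\ref{lem:inner} and~\ref{lem:envelope}, all entries other than $*$ agree with $e$. Between rounds, the two ends of an edge hold the same entry.

Call a vertex \emph{active} if it has a star. An inactive vertex never changes, and an active vertex consults only active vertices. Thus \emph{replacing the states of some inactive vertices by zeros does not affect the other vertices}.

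For a subset $\cX$ of $\Gamma$ or of one of its quotients $\Gamma_{m'}$, define
\[
\peel(\cX)=\{v\in\cX:P^t1_{\cX}(v)>\theta\},
\]
using left multiplication. If $\cX$ contains the images of all active vertices, then $\peel(\cX)$ contains the images of all vertices that are still active one round later. By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:peel}
\mu(\peel(\cX))\le2^{-12t}\mu(\cX)\qquad\text{if }\mu(\cX)\le\theta/2.
\end{equation}

The new state at $g$ is a function of the old states at $cg$, for $c\in S^t$. This function is the same for all $g$. By Gaussian elimination, it has a circuit of size at most $B^{C_0}$, where $C_0$ is an absolute integer constant. A tree of copies of this circuit computes the state at $g$ after $\rho\ge1$ rounds from the states at $cg$, for $c\in S^{t\rho}$. Its size is at most
\begin{equation}\label{eq:tree}
2B^{\rho-1+C_0}\le2B^{C_0\rho}.
\end{equation}

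\subsection{Running the Procedure on Shrinking Tables}\label{sec:tables}

Running even one round at every vertex would be too expensive when $Q$ is large. We first pack the active vertices into smaller and smaller tables, and start the rounds only when the tables are small enough.

Set $\beta=5\log d-1$ and $\ell=2\beta+3$. Let $\alpha$ be an integer that is sufficiently large in terms of $\beta$ and $C_\ell$. Put $\nu=4(\alpha+\beta)+C_\ell$ and $\kappa=d^{\alpha+\beta+\nu}$, and choose $t_0$ so that $2^{12t_0}\ge\kappa$. All these constants are absolute.

At \emph{scale} $r\ge1$ we write $\Delta_r=d^r$ and use the following objects:
\begin{itemize}
\item the kernel $\Lambda_r$ of order $\Delta_r^\alpha$ of a reduction map from $\Gamma$;
\item the quotient $G_r$ of $\Gamma$, in the same tower, of order $n/\Delta_r^{\alpha+\beta}$;
\item the number of rounds $\rho_r=\lfloor r/(C_0t)\rfloor$.
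\end{itemize}
Let $r^*$ be the least $r$ with $\Delta_r^\nu\ge n$. For large $C$ we have $n>d^\nu$, and so $\Delta_{r^*}^\nu\le n^2$. Thus $\Delta_{r^*}^{\alpha+\beta}\le\sqrt n\le n/168$, and these groups exist for all $r\le r^*$.

Let $\cX_1$ be the image of $\cU$ in $G_1$, and let $\cX_{r+1}$ be the image of $\peel^{\rho_r}(\cX_r)$ in $G_{r+1}$. Then $\cX_r$ contains the images of all vertices that are active after $\rho_1+\dots+\rho_{r-1}$ rounds.

\begin{lem}\label{lem:density}
If $C$ is large enough, then $\mu(\cX_r)\le\theta\Delta_r^{-\nu}/2$ for all $r\le r^*$. In particular, $\cX_{r^*}$ is empty.
\end{lem}
\begin{proof}
By~\eqref{eq:U} and $t=O(\log Q)$, we may assume that $\kappa^{C_0t}\mu(\cU)\le\theta/2$. Put $u_r=\mu(\cX_r)\Delta_r^\nu$. Passing to the next quotient multiplies densities by at most $d^{\alpha+\beta}$. Hence $u_1\le\kappa\mu(\cU)$. As long as $u_r\le\theta/2$, inequality~\eqref{eq:peel} gives $u_{r+1}\le\kappa2^{-12t\rho_r}u_r$. This factor is always at most $\kappa$, and is at most $1$ for $r\ge C_0t$. By induction, $u_r\le\kappa^{C_0t}\mu(\cU)$ for all $r$.
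\end{proof}

We now define the table at scale $r$, writing $\Delta=\Delta_r$ and $T=S^r$. Fix a representative $\tilde x$ of every coset $x\in\Gamma/\Lambda_r$. The \emph{record} of $x$ lists the states at $\tilde x\lambda$, indexed by $\lambda\in\Lambda_r$. It has $O(B\Delta^\alpha)$ bits. The \emph{home} of $x$ is its image in $G_r$. Each vertex of $G_r$ is the home of $\Delta^\beta$ cosets, which we number.

Apply Lemma~\ref{lem:potential}(b) to $\cX_r$ with left multiplication and $k=(\beta+1)r$. Here $2^k=\Delta^5$, so Lemma~\ref{lem:density} gives the required density. Each $v\in\cX_r$ has at least $\Delta^\beta$ good words in $T^{\beta+1}$. If $a$ is its $i$-th good word, we store the record of its $i$-th coset at the vertex $av$, with \emph{header} $(a,i)$. Records with homes outside $\cX_r$ are not stored. Every vertex of $G_r$ stores at most $p_r=2\Delta^{\beta-4}$ records, so the table occupies
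\begin{equation}\label{eq:table}
|G_r|\cdot p_r\cdot O(B\Delta^\alpha)=O(N/\Delta^4)
\end{equation}
bits. The syndrome decoder works as follows.

\begin{enumerate}
\item Compute $\cU$ and the initial states, and load the table at scale $1$.
\item For $r=1,\dots,r^*-1$:
\begin{enumerate}
\item Perform $\rho_r$ rounds on the table at scale $r$, using zeros for states that are not stored.
\item Build the table at scale $r+1$ from the table at scale $r$, again using zeros for states that are not stored.
\end{enumerate}
\item For $r=r^*-1,\dots,1$, send the records copied in Step 2(b) back to scale $r$, and overwrite their old versions.
\item Write the table at scale $1$ over the initial states, and output the entries on outgoing edges.
\end{enumerate}

\begin{lem}\label{lem:correct}
The decoder outputs $e$.
\end{lem}
\begin{proof}
When a table is built, it contains every active vertex. So only inactive vertices are replaced by zeros, and all other states evolve as in Section~\ref{sec:local}. A record that is not copied to the next scale contains only inactive vertices, whose states are final. The last table is empty. By downward induction on $r$, after Step 3 each vertex in the table at scale $r$ holds its final state, unless it was replaced by zeros at or before that scale. No replacement occurs in loading the table at scale $1$, and the vertices outside that table were inactive from the start. Finally, the final states contain no stars, because $\cX_{r^*}$ is empty.
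\end{proof}

\begin{lem}\label{lem:cost}
The work done for a given $r$ in Steps 2 and 3 takes $O(N/\Delta_r)$ gates.
\end{lem}
\begin{proof}
\emph{Bookkeeping.} We compute $\cX_{r+1}$, the good words at scales $r$ and $r+1$, the header of each stored coset, and the list of headers at each vertex. Peeling costs $O(B\rho_r)=O(\Delta)$ gates per vertex of $G_r$. A record at a given vertex has one of $\Delta^{2\beta+1}$ headers, and its header determines its coset. A multiplexer can therefore supply the record with any $O(r)$-bit string attached to that coset, whether hard-wired or computed. We obtain routing labels, new headers, and the elements $\eta$ below in this way. All of this takes $O(|G_r|\Delta^{c_1})$ gates. The exponent $c_1$ depends only on $\beta$, since $\alpha$ affects only constant factors. For $\alpha>c_1$, the cost is $O(N/\Delta)$.

\emph{The rounds.} Suppose that $\rho_r\ge1$, and fix one of the at most $\Delta$ words $c\in S^{t\rho_r}$. Whenever both $x$ and $cx$ are stored, we send a copy of the record of $cx$ to the vertex that stores $x$. We tag this copy with the header of $x$. If the header words of $x$ and $cx$ are $a$ and $a'$, the routing label is $ac^{-1}(a')^{-1}$, which we can pad to a word in $T^\ell$.

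Each vertex sends and receives at most $p_r$ records. The senders have density at most $\Delta^{\beta+1}\mu(\cX_r)\le\Delta^{-C_\ell}$. For $\alpha\ge C_\ell$, Lemma~\ref{lem:route} and~\eqref{eq:table} show that delivery costs $O(Nr^3/\Delta^3)$ gates. Matching on headers then places the record of $cx$ beside that of $x$, within the same bound.

The two records must still be aligned. Write $c\tilde x=\widetilde{cx}\,\eta$, where $\eta\in\Lambda_r$ depends on $c$ and $x$. The state at $c\tilde x\lambda$ has index $\eta\lambda$ in the record of $cx$. Since $\Lambda_r$ is a $2$-group, it has a chain of subgroups with successive indices $2$. Hence there are fixed elements $\lambda_1,\dots,\lambda_j$, with $j=\log|\Lambda_r|=O(r)$, such that every $\eta$ equals $\lambda_1^{b_1}\cdots\lambda_j^{b_j}$ for some bits $b_i$. Given these bits, we align the record by $j$ fixed permutations, each applied conditionally. This costs $O(r)$ gates per bit.

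Doing this for all $c$ costs $O(Nr^3/\Delta^2)$ gates. By~\eqref{eq:tree}, each of the $O(n/\Delta^4)$ states in the table can then be advanced by $\rho_r$ rounds with at most $2\Delta$ gates. The total is $O(N/\Delta)$.

\emph{Changing scale.} A coset of $\Lambda_{r+1}$ is a union of $d^\alpha$ cosets of $\Lambda_r$. Merge the lists in each fiber of $G_r\to G_{r+1}$, so that both tables are indexed by $G_{r+1}$. Take a record at scale $r$ whose image $v\in G_{r+1}$ lies in $\cX_{r+1}$. It sits at $av$, where $a$ is its header word. It must go to $a'v$, where $a'$ is the header word of the larger coset containing it. We apply Lemma~\ref{lem:route} at scale $r+1$, with label $a'a^{-1}$. Every vertex sends and receives $O(p_r)$ records, and the senders have density at most $\Delta_{r+1}^{\beta+1}\mu(\cX_{r+1})\le\Delta_{r+1}^{-C_\ell}$.

We assemble the larger records by matching, filling absent parts with zeros. To put each part in the right order, fix representatives $\xi$ for $\Lambda_{r+1}/\Lambda_r$. If $x$ is contained in the larger coset $y$, then $\tilde y\xi=\tilde x\eta$ for a unique $\xi$ and some $\eta\in\Lambda_r$. The entry with index $\xi\lambda$ in the record of $y$ is then the entry with index $\eta\lambda$ in the record of $x$. So the alignment circuit above applies. The total cost is $O(Nr^3/\Delta^3)$.

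Step 3 undoes the alignments, routes the copied parts along the inverse labels, and matches them with their old versions. It has the same cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Computing $H$ takes $O(N)$ gates, because it has six ones per column. The decoder is correct by Lemma~\ref{lem:correct}. At scale $1$, each slot has only a constant number of possible records and each record has only a constant number of possible slots. Steps 1 and 4 therefore cost $O(N)$ gates. By Lemma~\ref{lem:cost}, the other steps cost $\sum_rO(N/d^r)=O(N)$. There are $O(\log N)$ scales, each of depth $(B\log N)^{O(1)}$. Once $H_0$ is known, all the wiring can be generated in polynomial time.
\end{proof}

\subsection{Two Consequences}

Composing the matrices of Theorem~\ref{thm:core} lets us keep the exhaustive search small.

\begin{coro}\label{coro:cascade}
Let $N\ge2$ and $1\le K\le N$. There are explicit $(N,K,\sigma)$-sketches of size $O(N\sigma)$ and depth $(\log N)^{O(1)}$ of each of the following kinds.
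\begin{enumerate}
\item[(i)] For any fixed $\eps>0$, the length is at most $\sigma\cdot\min\{N,O_\eps(K(N/K)^\eps)\}$.
\item[(ii)] Let $c$ be a constant, and let $c'$ be a sufficiently large constant depending on $c$. Suppose that $2\le L\le\lceil\log N\rceil$ and $K\le N/L^{c'}$. Then the sketch consists of $n$ symbols, where $N/L^{c'}\le n\le N/L^c$. It maps $K$-sparse vectors to $k$-sparse vectors, where $K\le k\le\min\{n,c'K\}$.
\end{enumerate}
\end{coro}
\begin{proof}
Let $R\ge2$ and $i\ge1$ be integers with
\begin{equation}\label{eq:cascade}
K(6R)^iR^C\le N.
\end{equation}
Apply Theorem~\ref{thm:core} with $Q=R$ a total of $i$ times in succession, padding so that the length after $j$ steps is $\lfloor N/R^j\rfloor$. Use the same matrices on each of the $\sigma$ bit planes. After $j$ steps, a $K$-sparse vector has at most $6^jK$ nonzero symbols. By~\eqref{eq:cascade}, we can invert the steps in reverse order. Their sizes form a geometric series with sum $O(N\sigma)$.

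For (i), fix $R$ with $R^\eps\ge6$ and take the largest $i$ satisfying~\eqref{eq:cascade}. Then $N/R^i\le6^{i+1}R^{C+1}K$ and $6^i\le(N/K)^\eps$. If there is no such $i$, then $N/K=O_\eps(1)$ and the identity map works.

For (ii), take $R=\lceil L^\zeta\rceil$, where $\zeta>0$ is a constant so small that the exhaustive search takes time $2^{O(L)}=N^{O(1)}$. Take $i=\lceil c/\zeta\rceil$, $n=\lfloor N/R^i\rfloor$, and $k=6^iK$. Condition~\eqref{eq:cascade} holds when $c'$ is large.
\end{proof}

We also need a code of constant rate, which will protect the check symbols. We follow Spielman's recursion~\cite{Spi96}, and reduce errors by expander-based redistribution as in~\cite{AEL95}.

\begin{coro}\label{coro:good}
There is a constant $\delta>0$ such that, for every $m$, some explicit linear code $F_m\colon\F_2^m\to\F_2^{2m}$ can be encoded, and decoded from $\delta m$ errors, by circuits of size $O(m)$ and depth $(\log2m)^{O(1)}$.
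\end{coro}
\begin{proof}
Let $B=d^2$. By the Gilbert--Varshamov bound, there are linear codes of rate $1/4$ and lengths $B$ and $4B$ that correct a $1/20$ fraction of errors. We use them to define a map $A$ on strings of $p>B/4$ bits. Take the smallest group $\Gamma_j$ whose order $n$ satisfies $nB/4\ge p$. Pad the string and split it into $n$ blocks indexed by this group. Encode each block into $B$ bits, send bit $c\in S^2$ of block $g$ to the vertex $cg$, and encode the bits at each vertex into $4B$ bits. The output has length $4nB\le2^{12}p$.

Suppose that this output suffers $y$ errors, and decode the two layers in reverse order. The set $\cF$ of wrongly decoded vertices has size at most $5y/B$. If $\mu(\cF)\le1/40$, then by Lemma~\ref{lem:mix} at most $(40\cdot2^{-14})^2|\cF|$ blocks are wrong. Hence at most $2^{-14}y$ message bits are wrong. Both directions use $O(p)$ gates.

Let $H$ be the sketch of Theorem~\ref{thm:core} on $m$ bits with $Q=2^{13}$, padded to length $m'=\lfloor m/2^{13}\rfloor$. For $m$ above a large constant $m_0$, define
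\[
F_m(x)=\bigl(x,\ A(F_{m'}(Hx))\bigr),
\]
padded to length $2m$. For $m\le m_0$, just pad $x$. Choose $\delta<1/m_0$ small enough that $\delta\le2^{-13C}$ and that $y\le\delta m$ implies $\mu(\cF)\le1/40$. Decoding $A$ leaves at most $2^{-14}\delta m\le\delta m'$ errors, so we recover $Hx$ recursively. This gives the syndrome of the error on the first $m$ bits, and hence $x$. The sizes again form a geometric series.
\end{proof}

\section{Code Construction and Decoding}\label{sec:code}

\subsection{Syndrome Decoding}

We begin with a map that has optimal length but is not cheap to decode. Each symbol is encoded, and the bits of its encoding are spread over the layers of an expander. A similar use of codes across layers appears in~\cite{GLPS17}.

\begin{lem}\label{lem:halve}
Let $L\ge2$ be an integer and let $1\le k\le n\le2^Lk$. With probability at least $1-n^{-2}$, we can sample a linear map $W\colon(\F_2^L)^n\to\F_2^{O(kL)}$ and a circuit that, on input $We$ for any $k$-sparse $e$, outputs $\hat e$ with $|e-\hat e|\le|e|/2$. This circuit and a circuit for $W$ have size $O(nL)$ and depth $(\log(nL))^{O(1)}$.
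\end{lem}
\begin{proof}
Put $\gamma=\delta/2$ and $\eps=\gamma/8$. By padding messages in Corollary~\ref{coro:good}, we get a linear code $F\colon\F_2^L\to\F_2^D$ that corrects $\gamma D$ errors, where $(2L+3)/\eps\le D=O(L)$. Take $h_1,\dots,h_D$ from Lemma~\ref{lem:random} and set
\[
(We)_{s,q}=\sum_{j:\,h_s(j)=q}F(e_j)_s.
\]
For every $j$, let $\hat e_j$ be the result of decoding the word $((We)_{s,h_s(j)})_{s\le D}$. The size and depth bounds are immediate, and $e=0$ gives $\hat e=0$.

Let $\cX$ be the support of $e\ne0$. If $\hat e_j\ne e_j$, then in more than $\gamma D$ layers the index $j$ shares its hash value with a different index in $\cX$. Suppose that more than $|\cX|/2$ indices are wrong, and let $\cF$ contain exactly $\lfloor|\cX|/2\rfloor+1$ of them. The set $\cX\cup\cF$ has at most $2|\cX|\le2k$ elements. By expansion, at most $2\eps D|\cX\cup\cF|\le\gamma D|\cX|/2$ pairs $(j,s)$ are involved in collisions within this set. But $\cF$ alone accounts for more than $\gamma D|\cX|/2$ such pairs, a contradiction.
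\end{proof}

\begin{thm}\label{thm:syndrome}
For all $\sigma\ge1$ and $1\le K\le N/2$, there is an $(N,K,\sigma)$-sketch of length $O(K(\sigma+\log(N/K)))$, size $O(N\sigma)$, and depth $(\log N)^{O(1)}$. It can be sampled in polynomial time with success probability at least $1-1/N$.
\end{thm}
\begin{proof}
Let $L=\lceil\log(N/K)\rceil$. If $L$ is below a suitable constant, use the identity map. Otherwise $N/K>2^{L-1}\ge L^{2c'}$, where $c'$ comes from Corollary~\ref{coro:cascade}(ii) with $c=2$. That corollary gives a sketch $H_1$ with $n$ output symbols, where $\sqrt N\le n\le N/L^2$. It maps $K$-sparse vectors to $k$-sparse vectors, where $k=O(K)$ and $k\le n\le2^Lk$.

Cut the $\sigma$ bit planes into $\lceil\sigma/L\rceil$ slices of $L$ planes, padding the last slice. Let $H_2$ apply the map $W$ of Lemma~\ref{lem:halve} to every slice. Let $H_3$ apply to each of the $\sigma$ planes the $(n,\lfloor k/2^L\rfloor,1)$-sketch of Corollary~\ref{coro:cascade}(i), with $\eps=1/2$. If $k<2^L$, omit $H_3$. Our matrix is
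\[
H=\begin{bmatrix}H_2\\H_3\end{bmatrix}H_1.
\]
The map $H_2$ has length $O(k(\sigma+L))$, and $H_3$ has length $O(\sigma\sqrt{nk/2^L})=O(k\sigma)$.

Given $He$, we first recover $z=H_1e$. On each slice, run the circuit of Lemma~\ref{lem:halve} a total of $L$ times, subtracting $W\hat e$ from the syndrome each time. The sum $\hat z$ of the estimates differs from $z$ in at most $\lfloor k/2^L\rfloor$ positions of each bit plane. We recover $z-\hat z$ from $H_3z-H_3\hat z$, and then decode $H_1$ to get $e$.

The $L$ iterations cost $O(nL^2\lceil\sigma/L\rceil)=O(N\sigma)$ gates. The maps $H_1$ and $H_3$ and their decoders also cost $O(N\sigma)$. Every part has polylogarithmic depth. The only random choice is $W$, which fails with probability at most $n^{-2}\le1/N$.
\end{proof}

\subsection{Full Decoding}\label{sec:full}

\begin{lem}\label{lem:full}
Let $1\le K\le N$. An $(N,K,\sigma)$-sketch $H$ of size $O(N\sigma)$ and length $m=O(N\sigma)$ yields a systematic linear code that corrects $K$ errors, with $O(K+m/\sigma)$ check symbols and circuits of size $O(N\sigma)$. The transformation is explicit and preserves polylogarithmic depth.
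\end{lem}
\begin{proof}
Write $Hx$ as $m'=\max\{\lceil m/\sigma\rceil,\lceil K/\delta\rceil\}$ symbols, padding with zeros. Encode each bit plane by $F_{m'}$ from Corollary~\ref{coro:good}, and append the resulting $2m'$ symbols to $x$. Each plane suffers at most $K\le\delta m'$ errors, so the decoder recovers $Hx$. From the received message part $x+e$, it computes $He=H(x+e)-Hx$. It then finds $e$ and outputs $x$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:syndrome} and Lemma~\ref{lem:full}, since $K\log(N/K)=O(N)$.

\subsection{Explicit Instantiations}

To remove the randomness, we replace $W$ by a Reed--Solomon syndrome. For the leading constant in part (c), we must also avoid the constant-factor growth in the number of errors. We do so by generalized concatenation~\cite{BZ74}. Blocks with few errors are handled without this growth. Blocks with many errors are so few that the growth affects only lower-order terms.

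\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Part (a) follows from Corollary~\ref{coro:cascade}(i) and Lemma~\ref{lem:full}. For the other parts, assume that $N$ is large and put $L=\lceil\log N\rceil$.

For (b), apply Corollary~\ref{coro:cascade}(ii) with $c=c_{\rm RS}$, which is possible when $C'$ is large. Then apply Theorem~\ref{thm:RS} to each slice of $L$ bit planes. This gives an explicit $(N,K,\sigma)$-sketch of length $O(K(\sigma+L))$ and size $O(N\sigma)$. Lemma~\ref{lem:full} turns it into a code.

For (c), let $C_2$ be a large constant. If $K>N/L^{C_2}$, then part (a) with $\eps=1/(2C_2)$ already uses only $O(K\sqrt L)$ check bits. So assume that $K\le N/L^{C_2}$. Put $s=\lceil\sqrt L\rceil$, $J=2c_{\rm RS}$, and $b=s^J$, and split the word into $n=\lceil N/b\rceil$ blocks of $b$ bits. For $1\le j\le J$, Corollary~\ref{coro:cascade}(i) with $\eps=1/(2J)$ gives a $(b,s^j,1)$-sketch $I_j$ of size $O(b)$ and length
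\[
\sigma_j\le\min\{b,O(s^jL^{1/4})\}.
\]
Applying $I_j$ to every block gives $n$ symbols of $\sigma_j$ bits. To these we apply an outer sketch for $k_j=\lfloor K/s^{j-1}\rfloor$ errors, omitting it if $k_j=0$.

For $j=1$ we have $\sigma_1\le L$, and we use Theorem~\ref{thm:RS}. This has length at most $2KL$ and size $nL^{c_{\rm RS}}=O(N)$. For $j\ge2$ we use the sketch from part (b), which applies when $C_2$ is large. It has size $O(n\sigma_j)=O(N)$ and length $O(k_j(\sigma_j+L))=O(KL^{3/4})$. Let $H$ be the concatenation of these $J$ maps. It has size $O(N)$ and length at most $2KL+O(KL^{3/4})$.

To decode, start with $\hat e=0$ and process the levels in order. Before level $1$, the estimate is wrong on at most $K$ blocks. Before level $j\ge2$, it will be correct on every block with at most $s^{j-1}$ errors. In both cases, at most $k_j$ blocks are wrong. The outer sketch therefore recovers $I_j(e-\hat e)$ on every block, and hence $I_je$. Decoding each block gives a new estimate, which is correct on all blocks with at most $s^j$ errors. After level $J$ we have $\hat e=e$.

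Finally, pad $Hx$ to at least $2K$ bits, encode it by the systematic code from part (a) with $\eps=1/2$, and append the result to $x$. This protects $Hx$ against $K$ errors with $O(K\sqrt L)$ further bits and $O(KL)=O(N)$ gates. Decoding proceeds as in Lemma~\ref{lem:full}. The total number of check bits is at most $2KL+O(KL^{3/4})=(2+o(1))K\log N$.
\end{proof}

\end{document}
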